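# On the Doubly Exponential Worst-Case Convergence Time of Iterated Greedy in the Clique Covering Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterated greedy (IG) improves a clique covering by reordering its cliques and decoding the order greedily. Earlier analyses give graphs on which it converges in polynomial time and graphs on which it gets stuck forever. We ask how long IG can take when it cannot get stuck. We assume that each reordering is uniformly random with a fixed positive probability, and we allow the other reorderings to be arbitrary. For $n$-vertex graphs of bounded maximum degree (any bound of at least 9), the worst-case expected number of iterations is then $2^{2^{\Theta(n)}}$, although the representation has only $n!$ genotypes. For every fixed $r\ge3$ and $\varepsilon>0$, the lower bound holds with probability at least $1-\varepsilon$ from a random start, on explicit bounded-degree graphs with planted $r$-cliques and specially chosen inter-clique edges. We also prove that it is PSPACE-complete to decide whether IG can ever improve a given covering, even for maximum degree 4.

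**Categories and Subject Descriptors:** I.2.8 [Problem Solving, Control Methods, and Search]: Heuristic methods; F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Clique Covering, Iterated Greedy, Runtime Analysis, Planted Cliques, Reconfiguration

## 1. INTRODUCTION

Let $G=[V,E]$ be a graph with $n$ vertices. A *covering* is a partition of $V$ into cliques, called *classes*. We write $[v]$ for the class containing $v$. The *clique covering problem* asks for a covering with the least possible number $\vartheta(G)$ of classes. We say that $G$ has *planted $r$-cliques* if it has an optimal covering whose classes all have size $r$.

Chalupa [2] represents coverings by permutations of $V$. His decoder, *greedy clique covering* (GCC), puts each vertex into the first class that *accepts* it, meaning that the vertex is adjacent to all members of the class. If no class accepts it, a new class is opened. *Iterated greedy* (IG) first decodes a uniformly random permutation. Each subsequent iteration reorders the current classes, lists the vertices class by class, and decodes again. We denote by $I$ the number of iterations until the covering is optimal.

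We call IG *$q$-random* if, in each iteration and independently of the past, it uses a uniformly random order of the classes with probability $q>0$. Otherwise the order is chosen by an arbitrary rule, which may depend on the graph and the history. The mixture of reverse and random moves in [2] has $q=3/8$. Culberson's mixture [5], which also sorts by size, has $q=3/13$.

Two kinds of behavior appear in [2]. Under a condition on the intermediate coverings, IG finds planted cliques in polynomial time. On the *prism*, which consists of two triangles joined by three disjoint edges called *rungs*, IG can never leave the covering by the rungs. This suggests a question about the cases in between: **if IG is certain to converge, how long can it take?**

One might expect a bound of about $n!$, since blind sampling of permutations needs no more than that in expectation. We show that the answer is a whole exponential larger. For fixed $q$ and bounded average degree, we prove the upper bound $2^{2^{\mathcal O(n)}}$ (Theorem 1). We match it on bounded-degree graphs with planted cliques (Theorem 2). Finally, we show that telling a slow run from a stuck one is PSPACE-complete (Theorem 3). By taking complements, all three results also apply to IG for graph coloring.

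## 2. RELATED WORK

IG was introduced for graph coloring by Culberson [5] and studied further by Culberson and Luo [6]. The version for clique covering and the prism example are from [2]. Chalupa [3] later proved polynomial convergence of a block-based algorithm on paths, and gave a class of graphs on which it gets stuck with overwhelming probability. Chalupa and Pospíchal [4] report polynomial bounds for versions of IG on triangle-free graphs and some other sparse classes. These papers are the closest to ours. We know of no earlier superpolynomial lower bound for IG on graphs where it converges from every start.

For standard evolutionary algorithms, the worst case is singly exponential. The (1+1) EA optimizes every pseudo-Boolean function in expected time at most $n^n$ [8]. Doerr [7] surveys such bounds and proves others by waiting for a short lucky sequence of steps. For IG, a short lucky sequence need not exist.

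Several of our ingredients are known. Bonsma and Cereceda [1] proved superpolynomial distances and PSPACE-completeness for recoloring one vertex at a time. Our counter follows the Chinese rings puzzle, and our reduction starts from the constraint logic of Hearn and Demaine [11]. The sweeps of Section 3 resemble Gavril's covering algorithm for chordal graphs [9]. Obtaining a doubly exponential delay from an exponentially long run of successes is familiar from space-bounded probabilistic computation [10]. The work here is to force IG into such a run from a random start, while keeping the optimum reachable from every covering.

## 3. THE BLOCK MOVES AND A GENERAL UPPER BOUND

In this section, we collect three tools and prove the upper bound.

### 3.1 Transfers, Sweeps and Twins

A *transfer* from a class $L$ to a nonempty class $K$ moves into $K$ all vertices of $L$ that $K$ accepts. The result is again a covering, once empty classes are discarded.

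**Lemma 1.**
An iteration with the order $K_1,\dots,K_k$ is equivalent to the following procedure. For $i=1,\dots,k$, if $K_i$ is still nonempty, make a transfer to $K_i$ from each of $K_{i+1},\dots,K_k$ in turn. In particular, each vertex moves at most once per iteration, and the number of classes in a component never increases.

**Proof.**
The first class built by GCC consists of $K_1$ and every later vertex that it accepts when that vertex is scanned. Vertices of one later class are mutually adjacent, so they do not affect each other's acceptance. The remaining classes are those built by GCC after the first class is deleted. Induction completes the proof. □

A covering is *swept along* vertices $w_1,\dots,w_s$ if, for every $i$, either $w_i$ lies in $[w_1]\cup\dots\cup[w_{i-1}]$, or $[w_i]$ is a maximal clique of the graph obtained by deleting that union. Put
$$\pi(s)=\left(\frac{q}{(82s)!}\right)^{s}.$$

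**Lemma 2.**
Let $G$ have maximum degree at most 9, and condition on any history of a $q$-random IG. With probability at least $\pi(s)$, after $s$ further iterations the covering is swept along $w_1,\dots,w_s$ and $[w_1]$ has kept all its vertices.

**Proof.**
Suppose that the order in the $i$-th iteration begins with $[w_1],\dots,[w_i]$, with repetitions omitted. By induction and Lemma 1, the classes of $w_1,\dots,w_{i-1}$ do not change. If $[w_i]$ is a further class, it grows to a maximal clique of the remainder.

The same happens if these classes, in this order, merely precede all other classes that have a vertex within distance 2 of $\{w_1,\dots,w_s\}$. Indeed, a class without such a vertex accepts no $w_l$ and no neighbor of a $w_l$. At most $(1+9+72)s=82s$ classes have such a vertex. Each iteration therefore has a suitable order with probability at least $q/(82s)!$. □

A *blow-up* of a graph $H$ replaces each vertex by a nonempty clique of copies, and joins all copies of adjacent vertices.

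**Lemma 3.**
On a blow-up of $H$, GCC puts all copies of a vertex into the same class. Its output corresponds to the output of GCC on $H$, with the vertices ordered by their first copies. Hence a $q$-random IG on the blow-up induces a $q$-random IG on $H$, possibly with a nonuniform initial permutation.

**Proof.**
Classes only grow while GCC scans the permutation. A later copy of $v$ is therefore rejected by every class that rejected the first copy, and it is accepted by the class of the first copy. Adding it does not change which other vertices that class accepts. □

### 3.2 The Upper Bound

Call a covering *live* if it is not optimal and some sequence of reorderings leads from it to an optimal covering.

**Theorem 1.**
Let $G$ have $n$ vertices, average degree $d$ and $M$ coverings. Then $M\le(d+1)^n$, and a $q$-random IG spends at most $M(n!/q)^M$ iterations on live coverings in expectation. For fixed $q$ and bounded $d$, this is $2^{2^{\mathcal O(n)}}$. If IG converges with probability 1, the same bound holds for $\mathbb E[I]$.

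**Proof.**
Number the vertices. A covering is determined by giving, for each $v$, the least vertex of $[v]$. By the inequality of arithmetic and geometric means,
$$M\le\prod_v(\deg(v)+1)\le(d+1)^n.$$
From a live covering, a shortest sequence of reorderings leading to an optimum has length at most $M$. IG follows it with probability at least $(q/n!)^M$. Once the covering is not live, it never becomes live again. The bound follows by dividing the run into phases of $M$ iterations. If IG converges with probability 1, then almost surely every covering before the first optimal one is live. □

## 4. THE TIMER GRAPHS

Our graph contains a prism, called the *lock*, which can leave its covering by rungs only with help from a chain of *timers*. Each timer consists of a counter and a second prism, called the *flag*. The flag can be raised only at one end of the counter, and it is needed at the other end, exponentially many iterations away. On the way, random reorderings keep knocking it down.

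### 4.1 The Construction

A *timer of order* $m\ge1$ has $2m+7$ *anchors*, listed here in their *standard order*:
$$Z,\ A,\ B,\ C,\ D,\ P_m,\ Q_m,\ \dots,\ P_0,\ Q_0 .$$
Its other vertices are called *tokens*:

- four connecting tokens $\rho,\eta,\sigma,\tau$;
- the flag, a prism with triangles $\{a,b,c\}$, $\{a',b',c'\}$ and rungs $aa',bb',cc'$;
- the counter tokens $u_i,v_i,\alpha_i,\beta_i$ for $1\le i\le m$.

Each set in Table 1 forms a clique together with its anchor, and there are no other edges.

**Table 1: The cliques that define a timer.**

| Anchor | Sets of tokens |
|---|---|
| $Z$ | $\{\rho,\eta\}$ |
| $A$ | $\{a,a',\sigma\}$, $\{\rho\}$ |
| $B$ | $\{b,b',\tau\}$, $\{\sigma\}$ |
| $C$ and $D$ | the two triangles and the three rungs of the flag |
| $P_m$ | $\{\alpha_m,v_m\}$, $\{\alpha_m,u_m\}$, $\{u_m,\tau\}$ |
| $Q_m$ | $\{\beta_m,v_m\}$, $\{\beta_m,u_m\}$, $\{u_m,c\}$ |
| $P_i$, $1\le i<m$ | $\{\alpha_i,v_i\}$, $\{\alpha_i,u_i\}$, $\{u_i,\alpha_{i+1}\}$, $\{u_i,\beta_{i+1}\}$ |
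| $Q_i$, $1\le i<m$ | $\{\beta_i,v_i\}$, $\{\beta_i,u_i\}$, $\{u_i,u_{i+1}\}$ |
| $P_0$ | $\{\alpha_1\}$, $\{\beta_1\}$ |
| $Q_0$ | $\{u_1\}$ |

The anchors are pairwise nonadjacent. By inspection, the sets in each row are exactly the maximal cliques in the neighborhood of the anchor.

The graph $H_J$ consists of the following parts:

- the lock, a prism with triangles $\{x,y,z\}$, $\{x',y',z'\}$ and rungs $xx',yy',zz'$;
- timers $1,\dots,J$, where timer $j$ has order $m_j=2^j$;
- one further anchor $Z_{J+1}$.

We write $Z_j,A_j,\rho_j,\eta_j$ for the corresponding vertices of timer $j$. The parts are joined by the edges $zZ_1$ and $\eta_jZ_{j+1}$ for $1\le j\le J$.

A timer has $6m+17$ vertices, so $H_J$ has at most $21\cdot2^J$ vertices. Its maximum degree is at most 9, with the largest degrees at the tokens $u_i$.

Its clique number is 4. For cliques with an anchor, this follows from Table 1. Only flag tokens and the $u_i$ can have four neighboring tokens, and in each timer they induce a prism with a pendant path. Thus there is no clique of five tokens.

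Let $N$ be the number of anchors. The anchors together with $x$ and $y'$ form an independent set. On the other hand, we obtain a covering by taking the two lock triangles, $\{Z_{J+1}\}$, and in each timer the classes
$$\{Z,\rho,\eta\},\ \{A,a,\sigma\},\ \{B,b,\tau\},\ \{C,a',b'\},\ \{D,c,c'\},\ \{P_i,\alpha_i,u_i\},\ \{Q_i,\beta_i,v_i\},\ \{P_0\},\ \{Q_0\}, \tag{1}$$
where $1\le i\le m$. Hence $\vartheta(H_J)=N+2$.

### 4.2 The Optimum Is Always Reachable

A timer is *at rest* if its classes are
$$\{Z,\rho,\eta\},\ \{A,a,a',\sigma\},\ \{B,b,b',\tau\},\ \{C,c,c'\},\ \{D\},\ \{P_0\},\ \{Q_0\}$$
together with one of the following pairs for each $1\le i\le m$:

- $\{P_i,\alpha_i,u_i\}$ and $\{Q_i,\beta_i,v_i\}$, in which case *bit $i$* is 0;
- $\{P_i,\alpha_i,v_i\}$ and $\{Q_i,\beta_i,u_i\}$, in which case bit $i$ is 1.

It is *armed* if it has the same form, except that the classes of $A,B,C,D$ are $\{A,\sigma\}$, $\{B,\tau\}$, $\{C,a',b',c'\}$ and $\{D,a,b,c\}$.

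**Lemma 4.**
Let a covering be swept along a sequence that lists the anchors of timer $j$ consecutively in standard order. Suppose that the classes of the preceding vertices avoid timer $j$, and that they cover $\eta_{j-1}$ (or $z$, if $j=1$). Then timer $j$ is at rest.

**Proof.**
Delete the classes one by one. The remaining neighborhoods of $Z,A,B,C,D$ are, in turn, $\{\rho,\eta\}$, $\{a,a',\sigma\}$, $\{b,b',\tau\}$, $\{c,c'\}$ and $\emptyset$. Each is a clique, so it is taken whole.

For $i=m,\dots,1$, the remaining neighbors of $P_i$ are $\alpha_i,u_i,v_i$. Thus $[P_i]$ contains $\alpha_i$ and one of $u_i,v_i$. Then $[Q_i]$ contains $\beta_i$ and the other one. No neighbor remains for $P_0$ or $Q_0$. □

**Lemma 5.**
From every covering of $H_J$, some sequence of reorderings leads to an optimal covering.

**Proof.**
*Reaching rest.* Use Lemma 2 to sweep along $x,y',y,z'$, then the anchors of timers $1,\dots,J$ in standard order, and then $Z_{J+1}$. The first four vertices have no neighbors outside the lock. Their classes cover the lock in one of three ways: by the two triangles, by the three rungs, or by $\{x,x'\},\{y',z'\},\{y,z\}$. By Lemma 4, all timers are at rest.

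In the first case the covering is optimal. In the third, an order beginning with $\{y',z'\},\{y,z\},\{x,x'\}$ makes it optimal. We may therefore assume that the lock is covered by rungs.

To *run* a list of vertices means to make one iteration with the following order: first the unlisted classes that are maximal cliques, then the classes of the listed vertices, and then the rest. The first group cannot change. In every run below, the last group contains only classes of the forms
$$\{A,\sigma\},\ \{B,\tau\},\ \{D\},\ \{P_0\},\ \{Q_0\},\ \{Z_{J+1}\}.$$
These accept nothing from one another. It therefore suffices to trace what the listed classes take, using Table 1.

*Making room at $Q_i$.* Consider a timer that is at rest or armed. Let $\Pi_i=(P_0,\dots,P_{i-1},Q_i)$, and let $\overline\Pi_i$ be its reverse. Suppose that bits $1,\dots,i$ are $0\dots01$; for $i=0$ there is no condition.

Consider a run that begins with $\Pi_i$ and lists no other $P_l$ or $Q_l$ with $l\le i$. Each listed $[P_l]$ takes the token $\alpha_{l+1}$ or $\beta_{l+1}$ of the next listed class. The other of these two tokens lies in the first group. At its turn, $[Q_i]$ is therefore $\{Q_i,u_i\}$, or $\{Q_0\}$ if $i=0$. It accepts $u_{i+1}$ if $i<m$, and $c$ if $i=m$. Once this visitor has been taken away again, the list $\overline\Pi_i$ returns all the moved $\alpha$ and $\beta$ tokens.

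*Flipping a bit.* Under the same condition, let $i<m$. Let $W$ and $W'$ be the anchors whose classes contain $u_{i+1}$ and $v_{i+1}$, respectively. Run $(\Pi_i,W,W')$. The class $[Q_i]$ takes $u_{i+1}$, and $[W]$ takes $v_{i+1}$. Then run $(W',\overline\Pi_i)$, in which $[W']$ takes $u_{i+1}$. The net effect is to flip bit $i+1$ and change nothing else.

By induction on $i$, the first $i$ bits can be set arbitrarily without changing the others. To flip the last of them, first set the lower bits to $0\dots01$, and afterwards set the lower bits as desired.

*Arming.* In a timer at rest, set the bits to $0\dots01$ and run $(\Pi_m,C,D,A,B)$. The class $[Q_m]$ takes $c$. Then $\{C,c'\}$ takes $a',b'$, and $\{D\}$ takes $a,b$. Next run $(D,\overline\Pi_m)$, in which $[D]$ takes $c$. The timer is now armed. Set all its bits to 0. Do this for each timer in turn.

*Opening the lock.* Run the list consisting of $Z_{J+1}$, then $(P_0,\dots,P_m,B,A,Z)$ for each of the timers $J,\dots,1$, and finally $z',x,y$.

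First $\{Z_{J+1}\}$ takes $\eta_J$. In timer $j$, each $[P_l]$ with $l<m_j$ takes $\alpha_{l+1}$, and the last of the $P$-classes takes $\tau$. Then $\{B\}$ takes $\sigma$ and $\{A\}$ takes $\rho$. This leaves $\{Z_j\}$, which takes $\eta_{j-1}$, or $z$ if $j=1$. Finally, $\{z'\}$ takes $x',y'$ and $\{x\}$ takes $y$. Exactly $N+2$ classes remain. □

## 5. ANALYSIS OF IG ON THE TIMER GRAPHS

We now show that IG takes very long to find such a sequence. In Sections 5.1 and 5.2, the graph has maximum degree at most 9 and contains $H_J$ as a component. All probability bounds hold conditionally on any history. A *moment* is any point between two transfers, including the start or end of an iteration.

### 5.1 Sealed Coverings

For $1\le j\le J$, let $X_j$ consist of the lock and timers $1,\dots,j$, without $\eta_j$. The only edges leaving $X_j$ join $Z_j$ and $\rho_j$ to $\eta_j$. A covering is *$j$-sealed* if:

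1. the three rungs of the lock are classes;
2. every token in $X_j$ shares a class with an anchor;
3. $\rho_j\in[Z_j]$.

Such a covering has at least $N+3$ classes in $H_J$, so it is not optimal.

Timer $j$ *fires* when a transfer moves $\rho_j$ into $[A_j]$. Its flag is *down* if each rung of the flag lies within a class. A covering is *$j$-safe* if it is $j$-sealed and the flag of timer $j$ is down. In Lemmas 6–8, the names of Table 1 refer to timer $j$, and $m=m_j$.

**Lemma 6.**
Consider a transfer in a $j$-sealed covering that does not fire timer $j$.

(a) The result is $j$-sealed, and no anchor of $X_j$ other than $Z_j$ moves.

(b) If the flag was down, it stays down unless the transfer moves $c$ into $[Q_m]$.

**Proof.**
(a) If $j>1$, then $\rho_j\in[Z_j]$ excludes $\eta_{j-1}$ from that class, so $\eta_{j-1}\in[Z_{j-1}]$. This in turn excludes $\eta_{j-2}$, and so on. Thus $[Z_1]$ contains $\rho_1$ or $\eta_1$ and does not accept $z$. The lock rungs are maximal cliques, so they neither gain nor lose vertices.

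Suppose that a class $K$ takes a vertex of $X_j$. If $K$ is disjoint from $X_j$, then $K=\{\eta_j\}$. It takes $Z_j$ and $\rho_j$ together, which preserves the three conditions. Otherwise $K$ contains an anchor, so it takes only tokens, and condition 2 is preserved. The only anchors adjacent to $\rho_j$ are $Z_j$ and $A_j$, so condition 3 is preserved as well.

(b) Suppose that $K$ takes a flag token. As shown above, $K$ has an anchor. It contains no flag token before the transfer. Otherwise it would contain a whole rung, and a rung has no common neighbor in the prism.

If the anchor is not $Q_m$, then $K$ is contained in one of $\{A,\sigma\}$, $\{B,\tau\}$, $\{C\}$ and $\{D\}$. Such a class accepts both ends of a rung or neither. If the anchor is $Q_m$, the flag token is $c$. □

For $i\ge1$, call $P_i$ *open* if its class contains neither $\alpha_i$ nor $v_i$. Call $Q_i$ *open* if its class contains neither $\beta_i$ nor $v_i$.

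**Lemma 7.**
Suppose that $P_i$ is open at one moment and $Q_i$ at another, in either order. If the covering is $j$-sealed throughout this interval, then $v_1$ moves at least $2^{i-1}$ times in it.

**Proof.**
At one end of the interval $v_i\in[Q_i]$, and at the other $v_i\in[P_i]$. These anchors do not move, so some transfer moves $v_i$ between their classes. This proves the case $i=1$.

Let $i>1$. Just before that transfer, $u_i$ is in neither class, since it is not adjacent to $v_i$. Hence $u_i\in[Q_{i-1}]$, and $Q_{i-1}$ is open. At each end of the interval, $[P_{i-1}]$ contains $\alpha_i$ or $\beta_i$, so $P_{i-1}$ is open. The induction hypothesis applies to both parts of the interval. □

### 5.2 The Delay Caused by the Timers

Put $\delta=\pi(4)$. This constant depends only on $q$.

**Lemma 8.**
Let $j\ge2$, and suppose that an iteration starts from a $j$-safe covering. The probability that timer $j$ fires within $t$ iterations is at most $t\exp(-\delta2^{m-4})$.

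**Proof.**
From any $j$-sealed covering, the flag is down four iterations later with probability at least $\delta$. To see this, apply Lemma 2 to $Z,A,B,C$. The class $[Z]$ keeps $\rho$, so it becomes $\{Z,\rho,\eta\}$. The other three classes must then be $\{A,a,a',\sigma\}$, $\{B,b,b',\tau\}$ and $\{C,c,c'\}$.

Let time 0 be the start and time $e$ the end of iteration $e$. Suppose that the timer first fires in iteration $f\le t$. By Lemma 6, the covering is $j$-sealed until then.

Just before the firing, $[A]=\{A\}$. This forces $[B]=\{B,\sigma\}$ and $\tau\in[P_m]$, so $P_m$ is open. The flag is not down at this moment. If it were, its rungs would lie in three different classes, and only $[C]$ and $[D]$ are available to them.

Let $e<f$ be the last integer time at which the flag is down. Some transfer in iteration $e+1$, before the firing, splits a rung. By Lemma 6(b), the first such transfer moves $c$ into $[Q_m]$, and so $Q_m$ is open then. The token $v_1$ moves at most once per iteration. Lemma 7 therefore gives
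$$f-e\ge2^{m-1}.$$

Consequently, time $e$ is followed by $2^{m-3}-1\ge2^{m-4}$ consecutive phases of four iterations, each of which starts $j$-sealed and ends with the flag not down. For a fixed $e$, this event has probability at most $(1-\delta)^{2^{m-4}}$. A union bound over $0\le e<t$ completes the proof. □

A random initial covering may have many classes without anchors, and these can disturb a large timer. This is why we use a chain: each timer guards the lock until the next one has come to rest.

**Lemma 9.**
For all $q,\varepsilon>0$ there is a $j_0$ such that the following holds for every $J\ge j_0$. From any $j_0$-safe covering,
$$\Pr\left[I\ge\exp\left(\delta2^{m_J-5}\right)\right]\ge1-\varepsilon/2 .$$

**Proof.**
Start from a $j$-safe covering with $2\le j<J$. Put $m=m_j$ and $s=4m+8$. Consider the sequence consisting of $Z_j$ followed by the anchors of timer $j+1$ in standard order. It has length $s$.

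Observe $2^{m^3}$ phases of $s$ iterations each. Suppose that a phase starts $j$-sealed. By Lemmas 2 and 4, with probability at least $\pi(s)$ it ends with $[Z_j]=\{Z_j,\rho_j,\eta_j\}$ and timer $j+1$ at rest. If timer $j$ has not fired, this covering is $(j+1)$-safe.

By Lemma 8, the probability that no phase ends in a $(j+1)$-safe covering is thus at most
$$\varepsilon_j=s\,2^{m^3}\exp\left(-\delta2^{m-4}\right)+\exp\left(-\pi(s)\,2^{m^3}\right).$$
For fixed $q$, we have $\pi(s)=2^{-\mathcal O(m^2\log m)}$. Hence $\sum_j\varepsilon_j$ converges, and its terms do not depend on $J$.

Apply this argument for $j=j_0,\dots,J-1$, restarting it each time the next safe covering is reached. A $J$-safe covering is reached except with probability at most $\sum_{j\ge j_0}\varepsilon_j$. By Lemma 8, it then stays $J$-sealed for $\lfloor\exp(\delta2^{m_J-5})\rfloor$ iterations, except with probability at most $\exp(-\delta2^{m_J-5})$. For large $j_0$, these two bounds add up to at most $\varepsilon/2$. Since the number of classes never increases, no covering before a sealed one is optimal. □

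### 5.3 The Lower Bound on Graphs with Planted Cliques

**Theorem 2.**
Fix $q\in(0,1]$, $\varepsilon>0$ and $r\ge3$. There is a $\gamma>0$ such that, for every sufficiently large multiple $n$ of $r$, some $n$-vertex graph with planted $r$-cliques and maximum degree below $10r$ has the following properties for every $q$-random IG.

(a) From every initial permutation, IG reaches an optimum with probability 1, and $\mathbb E[I]\le2^{2^{\mathcal O(n)}}$.

(b) From a uniformly random initial permutation, $\Pr\left[I\ge2^{2^{\gamma n}}\right]\ge1-\varepsilon$.

If planted cliques are not required, then for all large $n$ there is such a graph with maximum degree at most 9 and clique number 4.

**Proof.**
Consider the optimal covering of $H_J$ given in (1). Each class has at most three vertices and contains exactly one vertex of the independent set formed by the anchors, $x$ and $y'$. Blow up that vertex so that the class has size $r$. The independent set shows that the resulting covering by $r$-cliques is optimal. All degrees are below $10r$.

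Take $j_0$ from Lemma 9, and let $J\ge j_0$. Let $Y$ consist of the lock and timers $1,\dots,j_0$. Its only outside neighbor is $Z_{j_0+1}$. List $Y$ class by class: first the lock rungs, and then the classes of each timer at rest, with all bits 0 and the anchors in standard order. Each listed class is a maximal clique in what remains of $Y$.

Suppose that the first copies of the vertices of $Y$ appear in this order, and before every copy of $Z_{j_0+1}$. By Lemma 3, GCC then produces exactly these classes, so the induced covering of $H_J$ is $j_0$-safe. This event concerns the relative order of a number of vertices bounded independently of $J$. Its probability is therefore at least some $p_0=p_0(j_0,r)>0$.

Choose $h$ with $(1-p_0)^h\le\varepsilon/2$. Let $J$ be the largest integer with $21hr2^J\le n$. Take $h$ disjoint copies of the blown-up $H_J$, and add isolated $r$-cliques until there are $n$ vertices.

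By Lemmas 3 and 5, the components can be made optimal one after another from every covering that IG can reach. Thus every such covering is optimal or live, and Theorem 1 gives (a).

A uniform permutation induces independent orders on disjoint sets. With probability at least $1-\varepsilon/2$, some copy therefore starts $j_0$-safe. We have $m_J=2^J>n/(42hr)$, so Lemmas 3 and 9 give (b) with $\gamma=1/(50hr)$ for large $n$.

For the last assertion, omit the blow-up and pad with isolated vertices. □

## 6. THE COMPLEXITY OF RECOGNIZING A TRAP

Theorem 2 shows that a very long stagnation does not imply that IG is stuck. In this section, we show that inspecting the covering does not settle the matter efficiently either, unless P = PSPACE.

An *AND/OR constraint graph* is a simple cubic graph with edge weights 1 and 2. The weights at each vertex are either $1,1,2$ (an AND vertex) or $2,2,2$ (an OR vertex). An orientation is *legal* if every vertex has incoming weight at least 2. We use the following result.

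**Lemma 10 [11].**
Given an AND/OR constraint graph, a legal orientation and an edge $e^*$, it is PSPACE-complete to decide whether $e^*$ can be reversed by a sequence of single-edge reversals through legal orientations.

**Theorem 3.**
Given a graph $G$ and a covering $S$, it is PSPACE-complete to decide whether some sequence of reorderings leads to fewer classes. This holds even if $G$ has maximum degree 4 and vertex-disjoint triangles, and $|S|=\vartheta(G)+1$.

**Proof.**
The reorderings can be guessed one at a time, so the problem is in NPSPACE = PSPACE. For hardness, build $G$ from a constraint graph as follows.

- For each edge $e=vw$, add an anchor $W_e$ adjacent to two tokens $t_{e,v}$ and $t_{e,w}$.
- For each OR vertex $v$, add two anchors, each adjacent to the three tokens $t_{e,v}$.
- For each AND vertex, add one such anchor, and join the two tokens of its weight-1 edges.
- Add a lock, with the edge $zW_{e^*}$.

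The degree and triangle conditions hold. A set of tokens at $v$ fits into the classes of the anchors of $v$ exactly when the remaining edges at $v$ have total weight at least 2.

In $S$, cover the lock by rungs. For each edge $e$, put the token at its head with $W_e$, and put the token at its tail with an anchor of the tail. Replacing the rungs by the triangles gives an optimal covering, since the anchors, $x$ and $y'$ are independent. Hence $|S|=\vartheta(G)+1$.

*Suppose that $S$ can be improved.* As long as $[W_{e^*}]$ contains a token, the lock cannot change and every other class has an anchor. Each transfer then moves at most one token, and no class disappears. So there is a first moment at which $[W_{e^*}]=\{W_{e^*}\}$.

Up to that moment, orient each edge $e$ towards the endpoint whose token was most recently in $[W_e]$. This orientation changes one edge at a time. At every vertex $v$, the edges $e$ with $t_{e,v}$ currently in $[W_e]$ already have total weight at least 2. The orientation is therefore always legal. At the last moment, both directions of $e^*$ are legal, so $e^*$ can be reversed.

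*Suppose that $e^*$ can be reversed.* We first show how to move a single token $t$ from a class $L$ to a class $K$ that accepts it, when the lock is covered by rungs and all other classes have anchors. Use the following order:

1. the classes other than $L$ that are maximal cliques;
2. the remaining classes of AND anchors, other than $K$ and $L$;
3. $K$, and then $L$;
4. the rest, which are anchors without tokens.

No token is adjacent to two AND anchors, and a token adjacent to one has only two anchors in all. If $K$ is not an AND class, it has no token. If $L$ is not an AND class, its only token is $t$. It follows that the second group takes nothing. Then $K$ takes $t$, and nothing else changes.

To simulate the reversal of $e=vw$ from head $v$ to head $w$, move $t_{e,v}$ to an anchor of $v$. This is possible because the new orientation is legal. Then move $t_{e,w}$ into $[W_e]$. At the first reversal of $e^*$, stop after the first of these two moves, and use an order beginning with $[W_{e^*}],[z'],[x],[y]$. The first class takes $z$, the second takes $x',y'$, and the third takes $y$. The fourth class disappears. □

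## 7. CONCLUSION AND DISCUSSION

We have shown that certain convergence of IG gives only a doubly exponential guarantee on its running time. On graphs of bounded maximum degree at least 9, the upper and lower bounds match up to the constant in the top exponent. The cause is that block moves are irreversible: IG easily brings the ends of a rung together, but it can separate them only with outside help.

Randomness is essential to the lower bound. With a free choice of every reordering, the proof of Theorem 1 shows that $2^{\mathcal O(n)}$ iterations suffice on our graphs. Any fixed positive share of random reorderings raises this to $2^{2^{\Omega(n)}}$, however well the others are chosen.

These are worst-case statements with very small constants. Our inter-clique edges are chosen deliberately, so the results do not conflict with the fast convergence observed in [2] for random inter-clique edges. They also do not cover restarts or the additional vertex swap suggested there. They do show that such operators can be needed even on graphs without traps.

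Two questions remain. The first concerns the clique number. In a triangle-free graph, a nonoptimal covering is a matching with an augmenting path, and putting the classes of that path first improves it in one iteration. This gives $\mathbb E[I]\le n\cdot n!/q$, while clique number 4 allows doubly exponential time. We do not know what happens for clique number 3. The second is whether some graphs of unbounded degree attain the general upper bound $2^{2^{\mathcal O(n\log n)}}$ that follows from Theorem 1.
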